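# Fair $k$-Center: the Factor 3 Is Optimal in Constant Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair $k$-center asks for representatives of a data set, with a cap on how many may come from each group. It has a 3-approximation. In metrics of bounded doubling dimension, coresets give the ratio $3+\epsilon$ in the streaming, MapReduce, dynamic and sliding-window models. The factor 3 is known to be tight in general metrics, but in bounded dimension the best lower bound was 2, the same as without fairness. We close this gap: any ratio below 3 is NP-hard to achieve in $\ell_1$ and $\ell_\infty$ spaces of a fixed dimension. Under randomized reductions, dimension 113 suffices for $\ell_\infty$. In Euclidean space of a fixed dimension we prove that any ratio below $2.02$ is NP-hard, which separates fair from ordinary $k$-center there as well. Throughout, the number of groups is part of the input.

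## 1 Introduction

A common way to summarize a data set is to choose a few of its points so that every other point is close to one of them. If the points belong to demographic groups, such a summary may over-represent some groups. Fair $k$-center prevents this by limiting the number of representatives from each group (Kleindessner et al., 2019).

For large inputs, Gan, Golin, Yang and Zhang (2023) showed that in bounded doubling dimension the problem can be solved on a small coreset with almost no loss. Their streaming and MapReduce algorithms therefore inherit the ratio of the best static algorithm, which is 3. They asked whether that ratio can be improved.

In general metrics it cannot, unless P = NP (Chuzhoy et al., 2005; Thejaswi, 2026). That does not settle the question for coreset algorithms, which call the static algorithm only on inputs of bounded dimension. Thejaswi names doubling and Euclidean metrics as settings where a better ratio might still be possible. We show that bounded doubling dimension permits no improvement, and that Euclidean geometry does not restore the ratio 2.

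### 1.1 Definition of the Fair $k$-Center Problem

An instance is a finite set $P$ in a metric space $(X,d)$, partitioned into groups $P_1,\dots,P_m$ with integer capacities $k_1,\dots,k_m\ge 0$. We put $k=\sum_j k_j$. A set $S\subseteq P$ is *feasible* if $|S\cap P_j|\le k_j$ for all $j$. Its *cost* is $\max_{p\in P}d(p,S)$, and $OPT$ is the least cost of a feasible set. An algorithm has *ratio* $\rho$ if it always returns a feasible set of cost at most $\rho\cdot OPT$.

We prove the following, where $D_0$ is an absolute constant.

- **Every ratio below 3 is NP-hard in $\ell_1^{D_0}$ and $\ell_\infty^{D_0}$** (Theorem 5.6). Hence 3 is the exact approximation threshold for metrics of bounded doubling dimension. Unless P = NP, the constant 3 in the algorithms of Gan et al. cannot be lowered in polynomial time, whatever the memory or the number of passes and rounds.
- **Every ratio below $2.02$ is NP-hard in the Euclidean space $\ell_2^{D_0}$** (Theorem 5.6). It follows that, unless P = NP, no normed space of sufficiently large dimension admits a polynomial-time 2-approximation (Corollary 5.8).
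- **In $\ell_\infty^{113}$, no polynomial-time algorithm has ratio below 3 unless NP $\subseteq$ BPP** (Theorem 4.3).

The first two bounds hold even if the algorithm may ignore a small constant fraction of the points and open the same fraction as extra centers. They also hold when all capacities equal 1 (Corollary 5.7).

The main difficulty is that every candidate center must itself be covered. Suppose a reduction uses a point $u$ to force one of its neighbors to be opened. The unopened neighbors need centers within distance 1, and any such center is within distance 2 of $u$. So $u$ appears to force nothing at radius 2.

Our gadgets do not force a single choice. They allow a solution of small cost to combine a bounded number of choices, and we reduce from constraint problems that remain hard when each variable may take several values. Each gadget has constant size, and gadgets interact only through the capacities. This keeps the dimension constant.

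Two limitations should be noted. The constant $D_0$ is very large, and our instances have a number of groups linear in $|P|$.

### 1.2 Related Works

Ordinary $k$-center has a 2-approximation in every metric (Gonzalez, 1985). In the plane, it is NP-hard to beat 2 under $\ell_1$ or $\ell_\infty$ and to beat $1.82$ under $\ell_2$ (Feder and Greene, 1988).

Fair $k$-center is the partition-matroid case of matroid center. Chen et al. (2016) gave a 3-approximation for matroid center, and Jones et al. (2020) gave a faster one for fair $k$-center. In doubling metrics, the ratio $3+\epsilon$ is known for streaming and MapReduce (Gan et al., 2023; Ceccarello et al., 2024), fully dynamic inputs (Pellizzoni et al., 2023) and sliding windows (Ceccarello et al., 2025). Ratios below 3 are known on the line, where Angelidakis et al. (2021) obtain $2.5$, and in Euclidean space with time exponential in $k$ (Lin et al., 2026).

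Two lower bounds are closest to ours.

- Chen et al. (2016) proved that beating 2 is NP-hard even on the line. To our knowledge this was the best bound in any fixed dimension, and in Euclidean space of any dimension. We take from them the idea of linking distant constant-size clusters through shared groups.
- Chuzhoy et al. (2005) proved that beating 3 is NP-hard for $k$-center with costs, using a layered set-cover construction that gives no bound on the dimension. Angelidakis et al. (2021) observed that this applies to matroid center, and Thejaswi (2026) extended it to positive capacities. Our gadgets use a similar layering.

When candidate centers need not be covered, the problem is called matroid supplier. For it, the factor 3 is tight even in Euclidean space (Lee et al., 2022). The difficulty described above does not arise there.

## 2 Notation and Terminology

We write $[n]=\{1,\dots,n\}$, and $\ell_p^D$ for $\mathbb R^D$ with the $p$-norm. A metric space has *doubling dimension* at most $D$ if every ball is covered by $2^D$ balls of half its radius. The doubling dimension of $\ell_\infty^D$ is $D$, and that of $\ell_p^D$ is $O(D)$.

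**Definition 2.1 (Clause system).** A clause system has a set $V$ of variables, a set $\Sigma$ of labels and a collection of clauses. A *literal* is a pair $(v,a)\in V\times\Sigma$, and a *clause* is a set of literals.

An *$s$-list assignment* gives each $v$ a set $L(v)\subseteq\Sigma$ of at most $s$ labels. It *hits* a clause if the clause contains some $(v,a)$ with $a\in L(v)$, and otherwise *misses* it. An *assignment* gives each variable exactly one label.

We use two known hardness results. The first follows from the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998), applied to bounded-occurrence 3-SAT as in Feige (1998).

**Theorem 2.2.** There are a finite set $\Sigma$ and a constant $\Delta$ for which the following is NP-hard. The input is a graph of maximum degree at most $\Delta$ with no isolated vertices, and a relation $R_e\subseteq\Sigma^2$ for each edge $e=(v,w)$. The task is to distinguish instances where some labeling of the vertices satisfies all the relations from those where every labeling satisfies at most a $1/20$ fraction.

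**Theorem 2.3 (Håstad, 2001).** Fix $\epsilon>0$. Consider systems of equations $x_1+x_2+x_3=c$ over the group $\mathbb F_2^4$, each on three distinct variables. It is NP-hard to distinguish systems where a $1-\epsilon$ fraction of the equations can be satisfied from those where at most a $1/16+\epsilon$ fraction can.

## 3 Gadget Technique

Each variable will be represented by a copy of one fixed graph.

**Definition 3.1 (Gadget).** A gadget over $\Sigma$ is a graph whose vertices are *hubs*, *leaves* and *guards*, with the following structure and no other edges.

- Each hub has a label and at least one adjacent leaf. Every label has the same number $b$ of hubs.
- Each leaf is adjacent to exactly one hub and has the label of that hub.
- Each guard is adjacent to exactly two leaves, and these have different labels. Different guards have different pairs of leaves.

Two leaves *conflict* if they are adjacent to a common guard.

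**Definition 3.2 (Drawing).** For $1<\alpha\le3$, an *$\alpha$-drawing* of a gadget is an injective map from its vertices to a normed space such that:

- (D1) adjacent vertices are at distance at most 1;
- (D2) each guard is at distance at least $\alpha$ from every leaf and hub, except possibly its own two leaves and their two hubs.

Under (D1) and (D2), the image of a guard determines its two leaves. So different guards automatically have different images.

**Lemma 3.3.** For $a\in\Sigma$, let $S_a$ consist of the hubs with label $a$ and the leaves with labels other than $a$. In any drawing, every vertex is within distance 1 of $S_a$.

*Proof.* A hub outside $S_a$ has its leaves in $S_a$. A leaf outside $S_a$ has its hub in $S_a$. The two leaves of a guard have different labels, so one of them is in $S_a$. ∎

Thus choosing label $a$ lets us leave all leaves of label $a$ unopened. The next definition describes what an arbitrary solution can do.

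**Definition 3.4.** Let $S$ be a set of hubs and leaves. A leaf is *exposed* if neither it nor its hub is in $S$. The set $S$ is *admissible* if it contains at most $b$ hubs and no two exposed leaves conflict.

Given an $\alpha$-drawing in $\ell_p^D$ and a set $V$ of variables, we form the *layout* in $\ell_p^{D+1}$. It has one copy of the drawing for each variable. The last coordinate is constant on each copy, and different copies use different multiples of 3. Different copies are therefore at distance at least 3.

The hubs of each copy form a group of capacity $b$. All guards together form a group of capacity 0. Each reduction will specify groups for some of the leaves. Every remaining leaf forms its own group of capacity 1.

**Lemma 3.5.** Let $S$ be feasible. If every guard of some copy is at distance less than $\alpha$ from the part of $S$ in that copy, then that part is admissible.

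*Proof.* By feasibility, the part contains no guard and at most $b$ hubs. If both leaves of a guard were exposed, then by (D2) the guard would be at distance at least $\alpha$ from all of it. ∎

## 4 The $\ell_\infty$ Setting

In $\ell_\infty$ we can draw a gadget in which any two leaves with different labels conflict. An admissible set can then omit leaves of at most two labels. We need a clause system that is hard against 2-list assignments and has explicit parameters.

**Lemma 4.1.** Take $\epsilon=10^{-6}$ in Theorem 2.3. A randomized polynomial-time algorithm turns a system of $N\ge5$ equations into a clause system with 16 labels, in which each clause has 24 literals and each literal occurs in at most $4096$ clauses. With probability at least $0.9$:

- in the first case of Theorem 2.3, some assignment misses at most $N$ clauses;
- in the second case, every 2-list assignment misses more than $3N$ clauses.

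(The proof is in Appendix A.)

Identify the labels with the field $\mathbb F_{16}$. The *polynomial gadget* has one hub for each label, so $b=1$. It has one leaf for each polynomial $f$ of degree at most 3 over $\mathbb F_{16}$, attached to the hub with label $f(0)$. Each label thus has $4096$ leaves. There is a guard for every two leaves with different labels.

The drawing uses the superimposed codes of Kautz and Singleton (1964).

**Lemma 4.2.** The polynomial gadget has a 3-drawing in $\ell_\infty^{112}$ with integer coordinates.

*Proof.* Fix a set $\Xi\subset\mathbb F_{16}$ of seven elements, including 0. Index the coordinates by pairs $(\xi,c)\in\Xi\times\mathbb F_{16}$.

- Leaf $f$ has value 2 where $c=f(\xi)$, and 0 elsewhere.
- The guard of $f,f'$ has value 1 where $c\in\{f(\xi),f'(\xi)\}$, and $-1$ elsewhere.
- Hub $a$ has value 2 at $(0,a)$, and 1 elsewhere.

Adjacent vertices differ by at most 1 in each coordinate, so (D1) holds.

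For (D2), consider the guard of $f,f'$. A third polynomial $f''$ agrees with each of $f,f'$ on at most three points. So $f''(\xi)\notin\{f(\xi),f'(\xi)\}$ for some $\xi\in\Xi$. At coordinate $(\xi,f''(\xi))$, the leaf $f''$ has value 2 and the guard has value $-1$. Likewise, a hub $a\notin\{f(0),f'(0)\}$ differs from the guard by 3 at $(0,a)$.

The three kinds of vertices use different sets of values, different hubs have different images, and seven evaluations determine a polynomial. So the map is injective. ∎

**Theorem 4.3.** Unless NP $\subseteq$ BPP, no polynomial-time algorithm for fair $k$-center in $\ell_\infty^{113}$ has ratio below 3.

*Proof.* Take the clause system of Lemma 4.1 and form the layout of the polynomial gadget. Give each occurrence of a literal $(v,a)$ its own leaf of label $a$ in the copy of $v$. There are enough leaves for this.

For each clause $C$, add two points $z_C,z'_C$ at distance 1 from each other, with a new multiple of 3 as their last coordinate. The 24 leaves of $C$ together with $z_C$ form a group of capacity 24. All the points $z'_C$ form one group of capacity $N$.

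Suppose an assignment $(a_v)$ misses at most $N$ clauses. Open $S_{a_v}$ in the copy of each $v$. Open $z_C$ if $C$ is hit, and $z'_C$ otherwise. A clause that is hit has an unopened leaf, so this set is feasible. Its cost is at most 1 by Lemma 3.3.

Conversely, let $S$ be feasible with cost below 3. By Lemma 3.5, it is admissible in every copy. So in the copy of $v$ it contains at most one hub, and all exposed leaves have the same label. Let $L(v)$ consist of these at most two labels. A leaf whose label is outside $L(v)$ is not exposed and its hub is not in $S$, so the leaf is in $S$.

If $L$ misses $C$, then all 24 leaves of $C$ are in $S$. Hence $z_C\notin S$, which forces $z'_C\in S$. Therefore $L$ misses at most $N$ clauses.

So with probability at least $0.9$, we have $OPT\le1$ in the first case of Theorem 2.3 and $OPT\ge3$ in the second. An algorithm with ratio below 3 distinguishes these. ∎

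## 5 The $\ell_1$ and Euclidean Settings

For these norms we use a gadget with far fewer guards, arranged along the edges of a hypercube. An admissible set can now omit a constant fraction of the leaves of every label. To compensate, we represent each occurrence of a literal by a large class of leaves. We show that the opened leaves of a class contain one of only a few large sets. A counting argument then lets us wire the classes together.

The reduction in this section is deterministic. It starts from the following problem.

**Lemma 5.1.** There are powers of two $q,h$ and a constant $\eta>0$ with the following property. Consider clause systems with $q$ labels, in which each clause has between 2 and $2q$ literals and each literal occurs in at most $h$ clauses. It is NP-hard to distinguish:

- **Yes:** some assignment hits every clause;
- **No:** for every 3-list assignment and every set $V'$ of at most $\eta|V|$ variables, some missed clause has no variable in $V'$.

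(The proof is in Appendix A.)

### 5.1 The Cube Gadget

Identify $\Sigma$ with a vector space over $\mathbb F_2$ of size $q$. Let $\Pi$ be such a space of size $h$, and call its elements *ports*. For an integer $t\ge3$, to be fixed later, put
$$J=\Pi\times[t],\qquad B=(\Sigma\setminus\{0\})\times\Pi\times[t],\qquad Q=\{0,1\}^{J\times B}.$$

The coordinates of the cube $Q$ are divided into *blocks* $\{j\}\times B$, for $j\in J$. We write $x^j\in\{0,1\}^B$ for block $j$ of $x$. Let $\pi(j)\in\Pi$ be the first component of $j$. The *type* of the coordinate $(j,(a,p,s))$ is $(a,p)$. Let $(\varphi(x),\psi(x))\in\Sigma\times\Pi$ be the sum of the types of the coordinates where $x$ equals 1.

The *cube gadget* has the following vertices.

- There is a hub for each $x\in Q$, with label $\varphi(x)$.
- There is a leaf $(x,j)$ for each $x\in Q$ and $j\in J$. It is attached to hub $x$ and has port $\psi(x)+\pi(j)$.
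- There is a guard for each edge $\{x,x'\}$ of the cube. It is adjacent to $(x,j)$ and $(x',j)$, where $j$ is the block in which $x$ and $x'$ differ.

Flipping any coordinate changes $\varphi$, so the two leaves of a guard have different labels. The map $\varphi$ is linear and onto, so each label has $b=|Q|/q$ hubs.

Let the *class* $K_{a,p}$ be the set of leaves with label $a$ and port $p$. We use two properties.

- (P1) Each hub has exactly $t$ leaves of each port. Hence each class has size $M=t|Q|/q$.
- (P2) If $a\ne a'$, each leaf of $K_{a,p}$ conflicts with exactly $t$ leaves of $K_{a',p'}$. This holds because each block has exactly $t$ coordinates of type $(a+a',p+p')$.

Number the leaves of each class by $[M]$ in any fixed way.

**Lemma 5.2.** There is a family $\mathcal W$ of subsets of $[M]$, each of size at least $M/15$, with the following properties.

1. For fixed $q$ and $h$, we have $\ln|\mathcal W|=o(M)$ as $t\to\infty$.
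2. For every admissible $S$ there is a set $\Lambda$ of at most three labels such that, for all $a\notin\Lambda$ and all $p$, the numbers of the leaves in $S\cap K_{a,p}$ include all of some $W\in\mathcal W$.

*Proof.* We use the container argument of Kleitman and Winston (1982), in the form of Sapozhenko (2001). For a set $T$ of leaves, let $\Gamma(T)$ be the set of leaves that conflict with some leaf of $T$. Let $U(T)$ be the set of leaves that lie outside $\Gamma(T)$ and conflict with at most $t/3$ leaves outside $\Gamma(T)$.

For a set $T$ of at most $3qhM/t$ leaves, a set $Z$ of hubs and a class $K$, put
$$W(T,Z,K)=\{\,l\in K:\ l\notin U(T)\text{ and the hub of }l\text{ is not in }Z\,\}.$$
Let $\mathcal W$ consist of those sets $W(T,Z,K)$ that have size at least $M/15$, read as subsets of $[M]$.

There are $qh$ classes, $qM/t$ hubs and $qhM$ leaves. Using $\sum_{i\le r}\binom ni\le(en/r)^r$, we get
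$$\ln|\mathcal W|\le\ln(qh)+\frac{qM}{t}\ln2+\frac{3qhM}{t}\ln\frac{et}{3}.$$
Since $M\ge t$, this proves part 1.

Now let $S$ be admissible. Let $Z$ be its set of hubs and $I$ its set of exposed leaves. Start with $T=\emptyset$. While some leaf of $I$ conflicts with more than $t/3$ leaves outside $\Gamma(T)$, add that leaf to $T$. Each step enlarges $\Gamma(T)$ by more than $t/3$, so at the end $|T|\le3qhM/t$.

Write $U=U(T)$. No two leaves of $I$ conflict, so $I\cap\Gamma(T)=\emptyset$. Together with the stopping rule, this gives $I\subseteq U$.

Let $K,K'$ be classes with different labels. Each leaf of $U$ conflicts with at most $t/3$ leaves of $U$. By (P2), each leaf of $U\cap K$ therefore conflicts with at least $2t/3$ leaves of $K'\setminus U$. Each leaf of $K'$ conflicts with exactly $t$ leaves of $K$. Counting these conflicts in two ways gives
$$\tfrac23\,|U\cap K|\le M-|U\cap K'|.$$
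So $|U\cap K|$ and $|U\cap K'|$ cannot both exceed $3M/5$. Hence at most one label has a class with more than $3M/5$ leaves in $U$.

Since $|Z|\le b$, at most two labels have more than $b/3$ hubs in $Z$. Let $\Lambda$ consist of these at most three exceptional labels.

Let $K=K_{a,p}$ with $a\notin\Lambda$. By (P1), at most $M/3$ leaves of $K$ have their hub in $Z$. Thus
$$|W(T,Z,K)|\ge M-\tfrac35M-\tfrac13M=\tfrac1{15}M.$$
A leaf of $W(T,Z,K)$ is not exposed, because $I\subseteq U$. Its hub is not in $S$, so the leaf itself is in $S$. This proves part 2. ∎

Because $\mathcal W$ is small, random permutations make any $2q$ of its members intersect.

**Lemma 5.3.** For all sufficiently large $t$, there are permutations $\sigma_1,\dots,\sigma_{2q}$ of $[M]$ such that
$$\sigma_1(W_1)\cap\dots\cap\sigma_s(W_s)\ne\emptyset$$
for all $s\le2q$ and all $W_1,\dots,W_s\in\mathcal W$.

(The proof is in Appendix A.)

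Fix such a $t$ and such permutations. They depend only on $q$ and $h$. So the gadget and the permutations are constant-size objects, independent of the input.

### 5.2 Two Drawings

**Lemma 5.4.** The cube gadget has a 3-drawing with integer coordinates in a finite-dimensional $\ell_1$ space, and also in a finite-dimensional $\ell_\infty$ space.

*Proof.* Work in $\mathbb R^{J\times B}\times\mathbb R^J$, and let $e_j$ be the standard basis of $\mathbb R^J$. With sums taken over the integers, map
$$\text{hub }x\mapsto(2x,0),\qquad\text{leaf }(x,j)\mapsto(2x,e_j),\qquad\text{guard }\{x,x'\}\text{ of block }j\mapsto(x+x',e_j).$$
This map is injective, and adjacent vertices are at $\ell_1$ distance 1.

For $z\in Q$, the norm $\|x+x'-2z\|_1$ equals 1 if $z\in\{x,x'\}$ and is at least 3 otherwise. This proves (D2) for all hubs $z$ and leaves $(z,j')$ with $z\notin\{x,x'\}$. A leaf $(z,j')$ with $z\in\{x,x'\}$ and $j'\ne j$ is at distance $1+\|e_j-e_{j'}\|_1=3$ from the guard.

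Finally, $y\mapsto(\langle s,y\rangle)_{s\in\{-1,1\}^D}$ embeds $\ell_1^D$ isometrically into $\ell_\infty^{2^D}$. ∎

In Euclidean space we place each block on a sphere. Leaves lie one unit inward from their hubs, and guards lie further inward.

**Lemma 5.5.** The cube gadget has a $2.02$-drawing with rational coordinates in a finite-dimensional Euclidean space.

*Proof.* Put $\kappa=5/6$, $\tau=2.78$ and $R=3.325$. The unit vectors $f_0=(1,0,0,0)$ and $f_1=(5,3,1,1)/6$ have inner product $\kappa$. For $y\in\{0,1\}^B$, let $f(y)=\bigotimes_{i\in B}f_{y_i}$. Then $\langle f(y),f(z)\rangle=\kappa^{|y-z|}$, where $|y-z|$ is the Hamming distance.

Take an orthogonal sum of copies of this tensor space, with one component for each block.

- Hub $x$ has component $(R+1)f(x^j)$ in every block $j$.
- Leaf $(x,j)$ agrees with hub $x$, except that its component $j$ is $Rf(x^j)$.
- The guard $\{x,x'\}$ of block $j$ agrees with hubs $x$ and $x'$ outside block $j$. Writing $y=x^j$ and $y'=x'^j$, its component $j$ is
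$$u=\frac{\tau}{1+\kappa}\bigl(f(y)+f(y')\bigr).$$

We have $\|u\|^2=12\tau^2/11$. Let $w\in\{0,1\}^B$ be at Hamming distance $r$ from the set $\{y,y'\}$. Its distances to $y$ and $y'$ are $r$ and $r+1$ in some order, so $\langle u,f(w)\rangle=\tau\kappa^r$. Hence
$$\|u-\lambda f(w)\|^2=(\lambda-\tau)^2+\frac{\tau^2}{11}+2\lambda\tau(1-\kappa^r).\tag{1}$$

For $\lambda\ge R$, the right side increases with both $\lambda$ and $r$. We need three of its values.

| $\lambda$ | $r$ | value of (1) |
|---|---|---|
| $R$ | $0$ | $0.9996\ldots$ |
| $R+1$ | $0$ | $3.0896\ldots$ |
| $R$ | $1$ | $4.0807\ldots$ |

The first row shows that a guard is within distance 1 of its leaves. A leaf is at distance exactly 1 from its hub. So (D1) holds.

For (D2), note that $2.02^2=4.0804$. Fix the guard above. Every vertex to which (D2) applies falls into one of three cases.

1. It is a leaf $(z,j')$ with $j'\ne j$. Component $j$ contributes at least $3.0896$ to the squared distance, by the second row. In component $j'$ the two vectors have norms $R+1$ and $R$, which contributes at least 1 more.
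2. It is a hub $z$ or a leaf $(z,j)$, and $z^j\notin\{y,y'\}$. Component $j$ contributes at least $4.0807$, by the third row.
3. It is a hub $z$ or a leaf $(z,j)$, with $z^j\in\{y,y'\}$ and $z\notin\{x,x'\}$. Then $z$ differs from $x$ in another block. That component contributes at least $2(R+1)^2(1-\kappa)>6$.

In each case the distance exceeds $2.02$.

Hubs and leaves are determined by the norms and directions of their components. They differ from all guards because (1) is positive. So the map is injective. ∎

### 5.3 The Reduction

**Theorem 5.6.** There are constants $D_0$ and $\delta>0$ with the following property. Let $(p,\alpha)$ be one of $(1,3)$, $(\infty,3)$ and $(2,2.02)$. For instances $P\subset\ell_p^{D_0}$ of fair $k$-center with rational coordinates, it is NP-hard to distinguish:

- **Yes:** $OPT\le1$;
- **No:** for every feasible $S$ and every $S'\subseteq P$ with $|S'|\le\delta|P|$, more than $\delta|P|$ points are at distance at least $\alpha$ from $S\cup S'$.

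In particular, it is NP-hard to achieve any ratio below $\alpha$.

*Proof.* Take a clause system from Lemma 5.1. Form the layout of the cube gadget, using the drawing from Lemma 5.4 or 5.5. Its dimension is constant, and we pad with zeros to a common value $D_0$. If the gadget has $n_0$ vertices, then $|P|=n_0|V|$. Put $\delta=\eta/(2n_0)$.

Each literal occurs at most $h$ times, so we can give its occurrences distinct ports. An occurrence of $(v,a)$ then owns the class, in the copy of $v$, with label $a$ and that port. Different occurrences own different classes.

Let $C$ be a clause with $s$ literals, owning the classes $K_1,\dots,K_s$. For each $i\in[M]$, create a group $P_{C,i}$ of capacity $s-1$. For each $r\in[s]$, it contains the leaf of $K_r$ numbered $\sigma_r^{-1}(i)$. These groups are disjoint, and the construction takes polynomial time.

*Yes case.* Let $(a_v)$ hit every clause, and open $S_{a_v}$ in the copy of each $v$. The cost is at most 1 by Lemma 3.3. Each copy has exactly $b$ opened hubs and no opened guard. Every clause $C$ contains some literal $(v,a_v)$, and no leaf in the class of that occurrence is opened. So every $P_{C,i}$ has at most $s-1$ opened points, and the set is feasible.

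*No case.* Suppose that $S$ is feasible, that $|S'|\le\delta|P|$, and that at most $\delta|P|$ points are at distance at least $\alpha$ from $S\cup S'$. Let $V'$ be the set of variables whose copy contains such a point or a point of $S'$. Then
$$|V'|\le2\delta|P|=\eta|V|.$$

Let $v\notin V'$. Each guard of its copy is at distance less than $\alpha$ from a point of $S\cup S'$. That point lies in the same copy, since $\alpha\le3$, and hence belongs to $S$. By Lemma 3.5, $S$ is admissible in this copy. Let $L(v)$ be the set $\Lambda$ given by Lemma 5.2. For $v\in V'$, put $L(v)=\emptyset$.

By Lemma 5.1, $L$ misses some clause $C$ with no variable in $V'$. Let $K_1,\dots,K_s$ be its classes. By Lemma 5.2, for each $r$ there is a set $W_r\in\mathcal W$ such that $S$ contains all leaves of $K_r$ with numbers in $W_r$. By Lemma 5.3, some $i$ lies in every $\sigma_r(W_r)$. Then $S$ contains all $s$ points of $P_{C,i}$, which contradicts feasibility. ∎

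The group of capacity 0 is not essential. We remove it with two transformations due to Thejaswi (2026).

**Corollary 5.7.** For each $(p,\alpha)$ in Theorem 5.6, every fixed ratio below $\alpha$ remains NP-hard in $\ell_p^{D_0}$ when all capacities equal 1.

*Proof.* Add to the group of guards one point at distance at least 3 from all others, and raise the capacity of that group to 1. A solution of cost below $\alpha$ must open the new point, so it opens no guard. The gap between 1 and $\alpha$ is preserved, and all capacities are now positive.

Next, replace each group of capacity $c$ by $c$ groups of capacity 1. Each new group gets its own copy of every point of the old group, moved by at most $\epsilon$ so that all points are distinct. Feasible sets translate in both directions with an increase in cost of at most $2\epsilon$. The gap becomes $(\alpha-2\epsilon)/(1+2\epsilon)$, and $\epsilon>0$ is arbitrary. ∎

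**Corollary 5.8.** There is a constant $D_1$ such that, for every fixed norm on $\mathbb R^D$ with $D\ge D_1$, achieving the ratio $2.01$ is NP-hard.

*Proof.* Dvoretzky's theorem (1961) gives a $D_1$ such that every such space admits a linear map $A$ from $\mathbb R^{D_0}$ with $\|x\|_2\le\|Ax\|\le1.001\|x\|_2$. After slight scaling and perturbation, $A$ is rational and the same holds with $1.002$.

Apply $A$ to the Euclidean instances of Theorem 5.6. In the Yes case, a $2.01$-approximate solution has Euclidean cost at most $2.01\cdot1.002<2.02$. In the No case, no feasible set has such a cost. ∎

## 6 Future Direction

For polynomial-time algorithms that handle all doubling metrics and any number of groups, the constant 3 is optimal. This paper leaves three cases unsettled. In Euclidean space of large constant dimension, the threshold lies between $2.02$ and 3. Our gadgets need many well-separated leaves around each hub, so they give nothing in the plane or in three dimensions. Finally, our instances carry their global structure in the groups, so the results do not cover doubling metrics with a constant number of groups.

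## Appendix A: Some Proofs

**Proof of Lemma 4.1.** We bound the number of occurrences by sampling, following Trevisan (2001). Replace each variable by as many *clones* as it has occurrences. The $3N$ clones are the variables of the clause system, and the label set is $\mathbb F_2^4$.

Sample $5000N$ clauses independently as follows, with all choices uniform.

1. Choose an equation $x_1+x_2+x_3=c$, and independently a clone $v_i$ of each $x_i$.
2. Choose a nonzero linear map $\chi:\mathbb F_2^4\to\mathbb F_2$ and bits $\beta_1,\beta_2,\beta_3$ with $\beta_1+\beta_2+\beta_3\ne\chi(c)$. There are 60 choices.
3. Output the clause $\{(v_i,a):i\in[3],\ \chi(a)\ne\beta_i\}$, which has 24 literals.

Then discard every clause containing a literal that occurs more than $4096$ times.

*Few clauses are discarded.* A fixed literal lies in a sampled clause with probability $1/(2N)$. Condition on one sampled clause and fix one of its literals. The number of other clauses containing that literal is binomial with mean at most $2500$. By the Chernoff bound, it reaches $4096$ with probability at most $e^{-300}$. So the expected number of discarded clauses is at most $5000\cdot24\cdot e^{-300}N<N/100$. With probability at least $0.99$, at most $N$ clauses are discarded.

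*First case.* Take values satisfying a $1-\epsilon$ fraction of the equations, and give each clone the value of its variable. If $a_1+a_2+a_3=c$, then $\sum_i\chi(a_i)\ne\sum_i\beta_i$, so $\chi(a_i)\ne\beta_i$ for some $i$. Hence every clause sampled from a satisfied equation is hit. The expected number of missed clauses is at most $5000\epsilon N=N/200$, and Markov's inequality gives the claim.

*Second case.* It suffices to consider lists of size exactly two. Fix such a list assignment $L$. Give each original variable a random value by independently choosing one of its clones and then one label from the list of that clone. This satisfies at most a $1/16+\epsilon$ fraction of the equations in expectation. Therefore, over step 1,
$$\Pr\bigl[c\in L(v_1)+L(v_2)+L(v_3)\bigr]\le8\left(\tfrac1{16}+\epsilon\right).$$

Write $L(v_i)=\{a_i,a_i'\}$. The sumset above is the coset $a_1+a_2+a_3+H$, where $H$ is spanned by the three vectors $a_i+a_i'$. If $c$ is outside this coset, some linear map $\chi$ vanishes on $H$ and has $\chi(c+a_1+a_2+a_3)=1$. With $\beta_i=\chi(a_i)$, this is one of the 60 choices in step 2, and $L$ misses the resulting clause.

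So $L$ misses each sampled clause with probability at least $(1/2-8\epsilon)/60\ge1/121$. The expected number of missed clauses exceeds $41N$. By the Chernoff bound, the probability that at most $4N$ are missed is at most $\exp(-0.9^2\cdot41N/2)\le e^{-16N}$.

There are $120^{3N}\le e^{15N}$ choices of $L$. So with probability at least $1-e^{-N}-0.01\ge0.9$, every $L$ misses more than $3N$ of the remaining clauses. ∎

**Proof of Lemma 5.1.** This is a variant of the reduction to set cover of Lund and Yannakakis (1994). Take an instance $(V,E)$ from Theorem 2.2. Add labels that occur in no relation until $q=|\Sigma|$ is a power of two and at least 8.

For each edge $e=(v,w)$ and each $T\subseteq\Sigma$ with $|T|\le3$, create the clause
$$C_{e,T}=\{(v,a):a\notin T\}\ \cup\ \{(w,a'):(a,a')\in R_e\text{ for some }a\in T\}.$$
It has between $q-3$ and $2q$ literals. Each literal occurs in at most $\Delta2^q$ clauses. Let $h$ be a power of two that is at least this number, and let $\eta=1/(4\Delta)$.

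Suppose $(a_v)$ satisfies all the relations. If $a_v\notin T$, then $(v,a_v)\in C_{e,T}$. Otherwise $(w,a_w)\in C_{e,T}$. So every clause is hit.

Conversely, suppose that a 3-list assignment $L$ hits every clause with no variable in $V'$, where $|V'|\le\eta|V|$. Since $|E|\ge|V|/2$, at most $\Delta|V'|\le|E|/2$ edges touch $V'$. For any other edge $e=(v,w)$, the clause $C_{e,L(v)}$ is hit. It cannot be hit at $v$, so $R_e$ contains a pair from $L(v)\times L(w)$.

Now label each variable independently and uniformly from its list, or arbitrarily if the list is empty. Each such edge is satisfied with probability at least $1/9$. So some labeling satisfies at least a $1/18$ fraction of the edges, which is impossible in the second case of Theorem 2.2. ∎

**Proof of Lemma 5.3.** It suffices to treat $s=2q$, since a shorter sequence of sets can be extended. Choose the permutations independently and uniformly, and fix $W_1,\dots,W_{2q}\in\mathcal W$. Put $A_0=[M]$ and $A_r=A_{r-1}\cap\sigma_r(W_r)$.

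Condition on $\sigma_1,\dots,\sigma_{r-1}$, and suppose that $|A_{r-1}|\ge\theta M$ with $\theta=30^{-(r-1)}$. The set $\sigma_r(W_r)$ is a uniformly random subset of $[M]$ of size $n_r\ge M/15$. Hence $|A_r|$ has mean at least $\theta n_r$. Hoeffding's inequality for sampling without replacement (Hoeffding, 1963) gives
$$\Pr\bigl[\,|A_r|<\theta n_r/2\,\bigr]\le\exp(-\theta^2n_r/2)\le\exp(-30^{-4q}M).$$
Outside this event, $|A_r|\ge30^{-r}M$.

By induction, $A_{2q}$ is empty with probability at most $2q\exp(-30^{-4q}M)$. By Lemma 5.2, there are only $|\mathcal W|^{2q}=e^{o(M)}$ choices of $W_1,\dots,W_{2q}$. For large $t$ the union bound is below 1, so suitable permutations exist. ∎
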